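# A short proof of dominance for the doubling bound in non-oriented two-dimensional bin packing

Claude

*Autonomous unpublished manuscript*

Clautiaux, Jouglet and El Hayek bound the number of square bins needed for rotatable rectangles by taking each item in both orientations and halving an oriented lower bound. We give a short proof that, for square bins, their bound dominates those of Dell'Amico, Martello and Vigo and of Boschetti and Mingozzi, in the forms recalled below. The proof uses monotonicity and a comparison of areas, with no superadditivity and no induction. It also covers a case missed by the original argument. Validity is proved under the convention that items below the threshold of a data-dependent function are discarded. Without this convention it can fail.

**Keywords:** non-oriented bin packing, lower bounds, dual-feasible functions

## 1. Introduction

In two-dimensional bin packing, rectangular items must be placed, axis-parallel and without overlap, in as few identical bins as possible. The problem is denoted $2BP|O$ if orientations are fixed and $2BP|R$ if quarter turns are allowed.

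Throughout, the bin is a square of integer side $W\ge2$. An instance $D$ of $2BP|R$ has $n$ items, and item $i$ has integer sides $1\le s_i\le t_i\le W$. An item is *large* if $s_i>W/2$, and $N$ is the number of large items.

Clautiaux, Jouglet and El Hayek [4] introduced the oriented instance $\widehat D$ that contains both $(s_i,t_i)$ and $(t_i,s_i)$ for each $i$. Their result has two parts. First, half of any lower bound for $\widehat D$ is a lower bound for $D$ (their Theorem 3.1). Second, the bound $L^R_{CJE}$ obtained in this way from the work of Carlier *et al.* [3] dominates the bounds of [6] and [2] (their Propositions 4.3 and 4.4).

The first part is a one-step symmetry argument, which we reproduce without claiming to shorten it. Our simplification concerns the second part. The only earlier proof we know is that of [4]. It passes through an auxiliary bound, a cutting lemma for pairs of superadditive functions, an induction on cuts, and a separate argument for each component of the bound of [2]. We treat all the pieces of an item at once by comparing areas, and the inscribed-square bounds together by monotonicity. The one case in which monotonicity can fail, not noticed in [4], is settled by counting.

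Section 2 specifies the bounds. Section 3 proves validity, and Section 4 proves dominance.

## 2. Literature review

We take the bounds of [1, 2, 3, 6] as they are described in [4], and the formulas of this section fix the meaning of our statements. Writing such bounds as sums of modified areas follows Fekete and Schepers [7] and Carlier *et al.* [3]. Serairi and Haouari [8] report that a published dominance relation between oriented bounds is incorrect. We do not invoke any such relation.

### 2.1. Lower bounds for $2BP|O$

We normalize all functions to take values in $[0,1]$. A function $f$ is *dual-feasible* for capacity $X$ if $\sum x_j\le X$ implies $\sum f(x_j)\le1$. For integers $1\le k\le X/2$, the following functions are dual-feasible [3]:

$$
f_0^k(x)=\begin{cases}0&x<k,\\ x/X&k\le x\le X-k,\\ 1&x>X-k,\end{cases}
\qquad
f_2^k(x)=\begin{cases}\lfloor x/k\rfloor/\lfloor X/k\rfloor&x<X/2,\\ 1/2&x=X/2,\\ 1-f_2^k(X-x)&x>X/2.\end{cases}
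$$

As in the proofs of [4], we also admit $f_0^{X/2}$ whatever the parity of $X$. Let $\mathcal F_X$ be the family of all these functions. The capacity is $W$ unless stated otherwise.

Since $2\lfloor x/k\rfloor\le\lfloor X/k\rfloor$ for $x\le X/2$, every member of $\mathcal F_X$ is nondecreasing. Boschetti and Mingozzi use a variant $\eta^k$ of $f_2^k$ in which the first formula also applies at $x=X/2$. The same inequality gives $\eta^k\le f_2^k$.

The data-dependent function of [3], as modified in [4], is built from the short sides. For an integer $1\le k\le W/2$, put

$$
J_k=\{i:k\le s_i\le W/2\},\qquad M_k(y)=\max\Big\{|S|:S\subseteq J_k,\ \sum_{i\in S}s_i\le y\Big\}.
$$

When $J_k\ne\emptyset$, define

$$
f_1^k(x)=\begin{cases}0&x<k,\\ 1/M_k(W)&k\le x\le W/2,\\ 1-M_k(W-x)/M_k(W)&x>W/2.\end{cases}
$$

The subtractions in the last branches of $f_1^k$ and $\eta^k$ are missing from the text of [4]. For $f_1^k$, compare [5, (14)].

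A *weight* $v$ gives a bound for an oriented instance by summing $v(\text{width},\text{height})$ over the items and rounding up. The bound $L^F_{CCM}$ of [3] is a maximum of many terms. We need only the set $\mathcal V$ of the following weights:

- **(a)** $f(x)g(y)$, with $f,g\in\mathcal F_W$;
- **(b)** $\varphi\big(W^2f_0^p(x)f_0^q(y)\big)$, with $\varphi\in\mathcal F_{W^2}$ and integers $1\le p,q\le W/2$;
- **(c)** $f_1^k(x)f_1^l(y)$, replaced by $0$ if $\min(x,y)<\max(k,l)$.

Type (b) is the one-dimensional relaxation by areas. For $p=q=1$ it is $\varphi(xy)$.

### 2.2. Lower bounds for $2BP|R$

#### 2.2.1. The bound $L^R_{DA}$ of [6]

Each item is cut into squares with integer sides $\ell_j$. For an integer $0\le k\le W/2$, let $I_1$, $I_2$ and $I_4$ be the sets of pieces with sides in $(W-k,W]$, $(W/2,W-k]$ and $[k,W/2]$, respectively. The bound is the maximum over $k$ of

$$
|I_1\cup I_2|+\max\Big\{0,\Big\lceil\sum_{j\in I_2\cup I_4}\frac{\ell_j^2}{W^2}-|I_2|\Big\rceil\Big\}
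=\max\Big\{|I_1\cup I_2|,\Big\lceil\sum_jf_0^k(\ell_j)^2\Big\rceil\Big\}.
$$

The choices $k=0$ and $k=1$ give the same value, and $f_0^{W/2}$ equals $1$ on $I_1\cup I_2$. Hence

$$
L^R_{DA}\le\max_{f_0^k\in\mathcal F_W}\Big\lceil\sum_jf_0^k(\ell_j)^2\Big\rceil. \tag{1}
$$

#### 2.2.2. The bound $L^R_{BM}$ of [2]

This is the larger of two values, $L^{R,1}_{BM}$ and $L^{R,2}_{BM}$. The first applies the four oriented bounds of [1] to the inscribed squares $(s_i,s_i)$:

- $L^{F,2a}_{BM}$ uses weights of type (b), with $\varphi$ possibly replaced by a pointwise smaller function.
- $L^{F,2b}_{BM}$ involves only items with a side exceeding $W/2$, so on these squares it is at most $N$.
- $L^{F,3}_{BM}$ uses $f_1^k(x)f_1^l(y)$, which agrees with type (c) on squares.
- $L^{F,4}_{BM}$ uses $\eta^k(x)\eta^l(y)$, which is at most a weight of type (a).

Thus

$$
L^{R,1}_{BM}\le\max\Big\{N,\ \max_{v\in\mathcal V}\Big\lceil\sum_iv(s_i,s_i)\Big\rceil\Big\}. \tag{2}
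$$

The second value charges each item the smaller of $\eta^k(s_i)\eta^l(t_i)$ and $\eta^k(t_i)\eta^l(s_i)$. Thus

$$
L^{R,2}_{BM}\le\max_{v\in\mathcal V}\Big\lceil\sum_i\min\{v(s_i,t_i),v(t_i,s_i)\}\Big\rceil. \tag{3}
$$

## 3. The doubling bound for $2BP|R$

**Theorem 3.1** ([4]). *If $D$ fits in $z$ square bins, then $\widehat D$ fits in $2z$ bins, none of which holds both copies of an item. In particular, $\lceil L(\widehat D)/2\rceil\le z$ for every valid oriented lower bound $L$.*

*Proof.* Take the $z$ packed bins together with their reflections in a diagonal. Reflection preserves the bin and exchanges the width and height of each item. □

The bound of [4] is $L^R_{CJE}=\lceil L^F_{CCM}(\widehat D)/2\rceil$, with $f_1^k$ modified as in Section 2.1. Theorem 3.1 covers the terms unaffected by this modification. For the others we adopt a convention: *when $f_1^k$ is used, both copies of every item with $s_i<k$ are discarded.*

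We also use the standard product inequality [7, Corollary 8]. Let rectangles $(w_j,h_j)$ be packed in one bin, and let $\alpha_j,\beta_j\ge0$. Suppose that $\sum_S\alpha_j\le1$ whenever $\sum_Sw_j\le W$, and that $\sum_S\beta_j\le1$ whenever $\sum_Sh_j\le W$. Then $\sum_j\alpha_j\beta_j\le1$.

**Corollary 3.1.** *For a square bin and under the discarding convention, $L^R_{CJE}$ is a valid lower bound.*

*Proof.* In one of the $2z$ bins of Theorem 3.1, take retained rectangles whose widths sum to at most $W$. Those of width at most $W/2$ come from distinct items of $J_k$, and each has width at least its short side. So there are at most $M_k(W)$ of them. If a rectangle of width $x>W/2$ is also present, it is the only such rectangle, and there are at most $M_k(W-x)$ others. In both cases the values of $f_1^k$ sum to at most $1$.

The same holds for heights. By the product inequality, each modified product has total at most $1$ per bin, hence at most $2z$ on $\widehat D$. □

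The convention cannot simply be dropped. For $W=10$, one $2\times2$ item and 48 items of size $1\times2$ tile a single bin. Without discarding, the weight $f_1^2(x)f_0^1(y)$ has total $5.2$ on $\widehat D$, which would give the bound $3$.

## 4. Dominance results

For $v\in\mathcal V$, put

$$
A(v)=\sum_i\frac{v(s_i,t_i)+v(t_i,s_i)}2 .
$$

The total weight of $\widehat D$ is $2A(v)$. Writing $\Lambda=L^R_{CJE}$, we therefore have, by definition,

$$
A(v)\le\Lambda\qquad(v\in\mathcal V). \tag{4}
$$

This holds with or without the discarding convention, because weights of type (c) already vanish on the discarded items. We use nothing else about $\Lambda$ except that it is an integer.

**Theorem 4.1.** *For every instance with a square bin, the bounds specified above satisfy*

$$
L^R_{CJE}\ge\max\{L^R_{DA},L^R_{BM}\}.
$$

*Proof.* Let $u_k(x,y)=f_0^k(x)f_0^k(y)$, a weight of type (a). We have $N\le A(u_{W/2})\le\Lambda$. It remains to bound each sum in (1), (2) and (3) by $\Lambda$. For (3) this is immediate from (4), since a minimum is at most a mean.

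*The sums in (1).* Let $f=f_0^k$. We claim that the pieces of one item $s\times t$, with $s\le t$, satisfy

$$
\sum_jf(\ell_j)^2\le f(s)f(t). \tag{5}
$$

If $s<k$, the left side is $0$. If some piece has side greater than $W-k$, then every other piece, being separated from it horizontally or vertically, has side less than $k$. Both sides of (5) then equal $1$. In the remaining case,

$$
\sum_jf(\ell_j)^2\le\sum_j\frac{\ell_j^2}{W^2}\le\frac{st}{W^2}\le f(s)f(t).
$$

Summing (5) over the items bounds the sum in (1) by $A(u_k)\le\Lambda$.

*The sums in (2).* Let $T=\sum_iv(s_i,s_i)$. If $v$ is nondecreasing in each variable, then $T\le A(v)\le\Lambda$. This covers types (a) and (b).

For type (c), we may assume $k\le l$, so that $J_l\subseteq J_k$. Suppose first that $\sum_{i\in J_l}s_i>W$. For $x>W/2$, a set attaining $M_l(W-x)$ omits some item of $J_l$, and adding this item keeps the total at most $W$. Thus $M_l(W)\ge M_l(W-x)+1$, so $f_1^l$ is nondecreasing. The same argument applies to $f_1^k$, and $v$ is again nondecreasing.

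Otherwise, $m:=|J_l|=M_l(W)\le M_k(W)$. Each item of $J_l$ contributes at most $1/m^2$ to $T$, so

$$
T\le\frac1m+\sum_{i\text{ large}}f_1^l(s_i)\le N+1.
$$

Let $r=\min_{i\in J_l}s_i$. If some large item has $s_i\le W-r$, its term is at most $1-1/m$, and $T\le N\le\Lambda$. If none does, then $u_r$ equals $1$ on every large item and is positive on the items of $J_l$. Hence $\Lambda\ge A(u_r)>N$, and so $\Lambda\ge N+1\ge T$. □

The comparison of minimum and mean, the use of $f_0^{W/2}$, and the idea of comparing an item with its inscribed square come from [4]. Inequality (5) replaces the cutting lemma and the induction of that paper. It is in the spirit of the usual proof that $f_0^k$ is dual-feasible.

The last paragraph of the proof has no counterpart in [4], where the comparison for $f_1^k$ is asserted item by item. That assertion can fail. For $W=10$ and a single $2\times6$ item, we have $f_1^2(2)=1$ and $f_1^2(6)=0$. Under $f_1^2(x)f_1^2(y)$, the inscribed square has weight $1$ and the item has weight $0$ in both orientations.

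## 5. Concluding remarks

For square bins, the remaining propositions of [4] follow at once. Its auxiliary bound $L^{R,t}_{CJE}$ is the right side of (3) restricted to type (a). It is therefore dominated by $L^R_{CJE}$, and valid by Corollary 3.1.

Inequality (5) does not depend on how the pieces were produced. Theorem 4.1 thus remains true if the cutting procedure of [6] is replaced by any choice of non-overlapping axis-parallel squares inside each item, including patterns that guillotine cuts cannot produce. We make no claim for rectangular bins, where [4] gives a counterexample to dominance.

## References

1. M. A. Boschetti and A. Mingozzi. The two-dimensional finite bin packing problem. Part I: New lower bounds for the oriented case. *4OR*, 1:27–42, 2003.
2. M. A. Boschetti and A. Mingozzi. The two-dimensional finite bin packing problem. Part II: New lower and upper bounds. *4OR*, 1:135–147, 2003.
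3. J. Carlier, F. Clautiaux, and A. Moukrim. New reduction procedures and lower bounds for the two-dimensional bin packing problem with fixed orientation. *Computers and Operations Research*, 34:2223–2250, 2007.
4. F. Clautiaux, A. Jouglet, and J. El Hayek. A new lower bound for the non-oriented two-dimensional bin-packing problem. *Operations Research Letters*, 35:365–373, 2007.
5. J.-F. Côté, M. Haouari, and M. Iori. A primal decomposition algorithm for the two-dimensional bin packing problem. arXiv:1909.06835, 2019.
6. M. Dell'Amico, S. Martello, and D. Vigo. A lower bound for the non-oriented two-dimensional bin packing problem. *Discrete Applied Mathematics*, 118:13–24, 2002.
7. S. P. Fekete and J. Schepers. A general framework for bounds for higher-dimensional orthogonal packing problems. *Mathematical Methods of Operations Research*, 60:311–329, 2004. Numbering as in arXiv:cs/0402044.
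8. M. Serairi and M. Haouari. A theoretical and experimental study of fast lower bounds for the two-dimensional bin packing problem. *RAIRO Operations Research*, 52:391–414, 2018.
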